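# Spread, but Thin: The Optimal Geometry of Supervised Contrastive Learning with Class-Conditional InfoNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss $L_{spread}$ adds a class-conditional InfoNCE term to a supervised contrastive loss in order to prevent class collapse. Its large-batch limit is a sum of three terms whose separate minimizers are incompatible. We study the minimizers of the sum, without assuming that the dimension is large relative to the inverse temperature. For $K$ classes, every dimension $d\ge K$ and every temperature $\tau$, there are three nonempty phases: uniform, intermediate and collapsed. In the intermediate phase, every class of every minimizer lies on a set of dimension at most $d-2$. More generally, the only local minimizer in which any class has a density is the one that discards all label information. Under a dimension condition that does not involve $\tau$, we determine the optimal within-class variance to within a factor of 14. Finally, we prove that rotational symmetry breaks at low temperature, so mixtures of spherical shells cannot describe the optimum in general.

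## 1 Introduction

Supervised contrastive learning (Khosla et al., 2020) is optimized by sending each class to one vertex of a regular simplex (Graf et al., 2021). This *class collapse* erases all structure inside a class. Fu et al. (2022) proposed the loss $L_{spread}$ as a remedy. It gives weight $\alpha$ to a term that separates classes and weight $1-\alpha$ to a term that repels points of the same class.

Their main theorem computes the large-batch limit of $L_{spread}$ and minimizes each of its three terms separately. As they point out, this leaves the optimum of the whole loss undetermined. One might expect a compromise in which each class is a smooth, round cloud about a simplex vertex. We show that the clouds are never smooth and need not be round, and we estimate their size.

In Section 3, we develop our tools: a positivity condition on the support of an optimal class, and two inequalities for the uniformity term. In Section 4, we use them to prove four results about the full limiting loss.

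- **Three phases (Theorem 1).** An intermediate phase exists for all $d\ge K\ge2$ and all $\tau>0$. In each fixed dimension, it begins at $\alpha=\Theta(\tau)$ as $\tau\to0$.
- **Uniform or thin (Theorem 2).** At any local minimizer, either all classes are uniform or every class lies in a proper analytic subset of the sphere.
- **Amount of spread (Theorem 3).** One explicit formula gives the within-class variance up to a factor of 14 at all temperatures, provided $d\ge2K\log(2/\alpha)$.
- **Broken symmetry (Theorem 4).** For $\sqrt\tau\ll\alpha\ll1$, no minimizer is invariant under the rotations that fix a simplex.

Section 5 discusses earlier work and Section 6 concludes.

## 2 Background

We fix notation (Section 2.1) and recall the limiting loss (Section 2.2).

### 2.1 Data Setup

There are $K\ge2$ equally likely classes, and an encoder $f$ maps inputs to $\mathbb S^{d-1}$, where $d\ge2$. Put $\beta=1/\tau$ and $\kappa=1/(K-1)$.

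Let $\mu_k$ be the law of the embedding of class $k$, with support $S_k$, and let $\mu_{-k}=\kappa\sum_{j\ne k}\mu_j$. Write $m(\nu)=\int x\,d\nu(x)$ and $m_k=m(\mu_k)$. The *within-class variance* of $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$ is
$$t=\frac1K\sum_k\int|x-m_k|^2\,d\mu_k=1-\frac1K\sum_k|m_k|^2 .$$

Let $\sigma$ be the uniform probability measure on the sphere. We call $\boldsymbol\mu$ *class-uniform* if every $\mu_k$ equals $\sigma$.

A subset of the sphere is *thin* if some nonzero real-analytic function on the sphere vanishes on it. A thin set has Hausdorff dimension at most $d-2$, and it is finite if $d=2$ (Appendix B).

### 2.2 The Spread Loss

For a measure $\nu$, let $U_\nu(x)=\int e^{\beta x\cdot y}d\nu(y)$. Abbreviate $U_k=U_{\mu_k}$ and $U_{-k}=U_{\mu_{-k}}$. For $\alpha\in[0,1]$, define
$$F(\boldsymbol\mu)=\frac1K\sum_{k}\Big[(1-\alpha)\int\log U_k\,d\mu_k+\alpha\int\log U_{-k}\,d\mu_k-\alpha\beta|m_k|^2\Big].\tag{1}$$

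Theorem 1 of Fu et al. (2022) concerns $L_{spread}$ with $n^+$ positives and $n^-$ negatives. It shows that, as $n^\pm\to\infty$, the quantity $L_{spread}-(1-\alpha)\log n^+-\alpha\log n^-$ converges to
$$L_{align}+L_{uniform}+L_{neg}=F(\boldsymbol\mu)-(1-\alpha)\beta\,\mathbb E[f(x)\cdot f(x^{aug})].$$

Like that paper and Chen et al. (2022), we take the encoder to be infinitely powerful. Precisely, we assume that every $\boldsymbol\mu$ is realized by an encoder with $f(x^{aug})=f(x)$. Minimizing the limit then amounts to minimizing $F$ over $K$-tuples of Borel probability measures. Minimizers exist by weak compactness.

"Minimizer" means global minimizer. We call $\boldsymbol\mu$ a *local minimizer* if, for every $k$ and every probability measure $\eta$, replacing $\mu_k$ by $(1-\varepsilon)\mu_k+\varepsilon\eta$ does not lower $F$ for all small $\varepsilon>0$. This includes local minimizers in the weak and total variation topologies.

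## 3 Method

We first derive optimality conditions (Section 3.1), and then bound the uniformity term from below (Section 3.2).

### 3.1 Optimality Conditions

Let $W_k=U_{\mu_k/U_k}$ and $W_{-k}=\kappa\sum_{j\ne k}U_{\mu_j/U_{-j}}$. Define
$$\Lambda_k(x)=(1-\alpha)\big(\log U_k+W_k\big)(x)+\alpha\big(\log U_{-k}+W_{-k}\big)(x)-2\alpha\beta\,m_k\cdot x,$$
$$A_k(x,y)=e^{\beta x\cdot y}\Big(\frac1{U_k(x)}+\frac1{U_k(y)}\Big).$$

**Lemma 1.** *Let $0<\alpha<1$ and let $\boldsymbol\mu$ be a local minimizer. For every $k$:*

1. *$\Lambda_k\ge c_k:=\int\Lambda_k\,d\mu_k$ on the sphere, with equality on $S_k$.*
2. *$\iint A_k\,d\nu\,d\bar\nu\ge0$ for every complex measure $\nu$ on $S_k$ of total mass zero.*

Although $e^{\beta x\cdot y}$ is positive definite, the second factor of $A_k$ is indefinite whenever $U_k$ varies. The second condition therefore restricts the support.

### 3.2 Two Inequalities for the Uniformity Term

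Let $Z$ be the constant value of $U_\sigma$, and put $\mathcal E(\mu)=\int\log(U_\mu/Z)\,d\mu$. Wang & Isola (2020) showed that $\sigma$ minimizes $\mathcal E$. We need a quantitative version that controls the other terms of (1).

**Lemma 2.** *For probability measures $\mu,\mu'$ on the sphere, $\mathcal E(\mu)\ge0$, with equality only at $\sigma$. Moreover,*
$$\beta|m(\mu)|^2\le(10+13\beta)\,\mathcal E(\mu),$$
$$\int\log\frac{U_{\mu'}}Z\,d\mu+\int\log\frac{U_\mu}Z\,d\mu'\ge-(29+168\beta)\big(\mathcal E(\mu)+\mathcal E(\mu')\big).$$

Next, let $g(x,y)=e^{-\beta|x-y|^2/2}$, which equals $e^{\beta x\cdot y-\beta}$ on the sphere. Put
$$\Phi(\mu)=\int\log\Big(\int g(x,y)\,d\mu(y)\Big)d\mu(x),\qquad \gamma(r)=-\log(1-r^2).$$

**Lemma 3.** *For every probability measure $\mu$ on the sphere and every $r\in[0,1)$,*
$$\Phi(\mu)\ge-(1-r)\,\beta\,(1-|m(\mu)|^2)-\tfrac d2\,\gamma(r).$$

Appendix C.1 proves all three lemmas.

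## 4 Theoretical Analysis

**Existing Analysis** Fu et al. (2022) find that collapse minimizes $L_{align}$ and $L_{neg}$, while class-uniformity minimizes $L_{uniform}$. For two or three classes, Chen et al. (2022) construct configurations that improve on both extremes over a range of $\alpha$. They do not show that these configurations are optimal. The results below apply to every minimizer.

Define
$$\alpha_c=\frac{K-1}{2K-1},\qquad \delta=1-\frac{\alpha}{\alpha_c}=1-\alpha(2+\kappa).$$

**Theorem 1.** *Let $d\ge K\ge2$ and $\tau>0$. There is a number $\alpha_u<\alpha_c$ with*
$$\frac{\tau}{181+40\tau}\le\alpha_u\le\frac{d\tau}2$$
*such that:*

1. *If $0\le\alpha<\alpha_u$, the only minimizer of $F$ is class-uniform.*
2. *If $\alpha_u<\alpha<\alpha_c$, every minimizer has $t>0$, and every one of its classes has thin support.*
3. *If $\alpha_c\le\alpha\le1$, the minimizers are exactly the collapsed regular simplices.*

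The proof is in Appendix C.2. Part 3 is a short application of Jensen's inequality, included to complete the picture. The value $\alpha_c=1/3$ for $K=2$ already appears in the construction of Chen et al. (2022), whose weight is our $1-\alpha$.

### 4.1 Geometry of the Optimal Classes

Thinness follows from a dichotomy that needs neither global optimality nor any relation between $d$ and $K$.

**Theorem 2.** *Let $d,K\ge2$, $\tau>0$ and $0<\alpha<1$. Every local minimizer of $F$ either is class-uniform or has all of $S_1,\dots,S_K$ thin.*

A thin class can still have large variance. The next theorem says how large.

**Theorem 3.** *Let $0<\alpha<\alpha_c$ and $d\ge2K\log(2/\alpha)$. For every $\tau>0$, every minimizer of $F$ satisfies*
$$\frac{t_*}{14}\le t\le14\,t_*,\qquad t_*=\min\Big\{1,\ \frac{d\tau\,\delta}{1-\delta^2}\Big\}.$$

The natural thin candidates are *shells*. Take a regular simplex $v_1,\dots,v_K$, and let $E$ be the orthogonal complement of its span. Give class $k$ the law of
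$$\sqrt{1-s}\,v_k+\sqrt s\,\omega,\qquad\omega\text{ uniform on the unit sphere of }E.\tag{2}$$
Any mixture of these shells is invariant under $SO(E)$, the group of rotations fixing $E^\perp$ pointwise. We show that this symmetry can fail at every minimizer.

**Theorem 4.** *Let $d\ge K+1$. There is $\varepsilon=\varepsilon(d,K)>0$ with the following property. If $0<\alpha\le\varepsilon$ and $0<\tau\le\varepsilon\alpha^2$, then no minimizer of $F$ has all its classes invariant under $SO(E)$, for any subspace $E$ of dimension $d-K+1$.*

Theorems 2–4 are proved in Appendices C.3–C.5.

### 4.2 Implications

**Theoretical Implications** A local minimizer that retains any label information has no absolutely continuous component in any class. For example, a nonuniform von Mises–Fisher model is never exactly optimal. On the circle, each class of such a minimizer occupies finitely many points.

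For $K=2$, the two-point configuration of Chen et al. (2022) has variance $\tau\operatorname{artanh}\delta$. When Theorem 3 applies and $t_*<1$, the optimal variance is at least $d/14$ times this value.

**Practical Implications** In the range of Theorem 3, dimension and temperature affect the order of the spread only through the product $d\tau$. When $d\tau$ is large, a small nonzero variance requires $\alpha$ to lie within $O(1/(d\tau))$ of $\alpha_c$. These conclusions concern the limiting loss with an unconstrained encoder.

## 5 Related Work and Discussion

In **contrastive learning**, the closest works are Fu et al. (2022) and Chen et al. (2022), which build on Wang & Isola (2020) and Graf et al. (2021). Lee et al. (2025) find the minimizers of a related finite-sample loss with an unconditional InfoNCE term, when the dimension is at least the sample size minus one. The shells (2) are a continuous analogue of their configurations and of those of Chen et al. Zhao et al. (2026) prove that $\sigma$ is the unique minimizer of the uniformity term. Cai et al. (2026) study a low-temperature entropic surrogate for InfoNCE whose minimizer is a Gibbs density. Theorem 2 shows that, for $L_{spread}$, a nonuniform density can only be an approximation.

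In **energy minimization**, Bilyk et al. (2019, Theorem 5.1) consider quadratic energies with an analytic kernel that is not positive definite up to a constant. They show that the supports of minimizers have empty interior. The idea of testing positivity on the support comes from that literature. Their theorem does not apply here, because our kernel is positive definite and our energy is not quadratic.

Several of our **tools** are classical. The reweighting $\mu/\sqrt{U_\mu}$ is the symmetric normalization familiar from diffusion maps (Coifman & Lafon, 2006). We use it as a one-step substitute for the symmetric Sinkhorn scaling in Feydy et al. (2019). The Bessel ratio bound in Appendix C.4 is due to Amos (1974), and the growth argument in Appendix C.3 is of Borel–Carathéodory type.

## 6 Conclusion

Between uniformity and collapse, the limiting spread loss always has a phase in which all classes are thin. We determined the order of their variance and showed that they need not be rotationally symmetric. We have not found a closed form for these minimizers or the exact value of $\alpha_u$, and we do not claim that the dimension bound $d-2$ is always attained.

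## A Glossary

| Symbol | Meaning |
|---|---|
| $\beta,\ \kappa,\ \delta$ | $1/\tau,\quad 1/(K-1),\quad 1-\alpha(2+\kappa)$ |
| $\mu_k,\ S_k,\ m_k$ | Law, support and mean of class $k$ |
| $t$ | Within-class variance |
| $\Lambda_k,\ A_k$ | First variation and positivity kernel (Section 3.1) |
| $\mathcal E,\ \Phi$ | Two normalizations of the uniformity term (Section 3.2) |
| $I_j$ | Modified Bessel function of the first kind |

## B Standard Facts

**(B1)** The zero set of a nonzero real-analytic function on a connected analytic manifold of dimension $d-1$ has Hausdorff dimension at most $d-2$ (Mityagin, 2020). On the circle it is finite.

**(B2)** A function on a compact real-analytic Riemannian manifold is real-analytic if and only if its coefficients in an orthonormal Laplace eigenbasis are $O(\rho^{\sqrt\lambda})$ for some $\rho<1$, where $\lambda$ is the eigenvalue (Seeley, 1969).

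**(B3)** By the Funk–Hecke formula, the kernel $e^{\beta x\cdot y}/Z$ acts on spherical harmonics of degree $l$ with eigenvalue $\lambda_l=I_{l+d/2-1}(\beta)/I_{d/2-1}(\beta)>0$. In particular, $U_\nu$ determines $\nu$. The Bessel recurrence gives
$$1/\lambda_1=d/\beta+\lambda_2/\lambda_1\le d/\beta+1.$$

**(B4)** We have $e^{b\cos\theta}=\sum_{j\in\mathbb Z}I_j(b)e^{ij\theta}$. For fixed $b>0$, $I_j(b)\sim(b/2)^j/j!$ as $j\to\infty$.

**(B5)** An integer-valued random variable $J$ has Shannon entropy at most $\log(1+\mathbb E|J|)+C$, with $C$ absolute. Relative entropy is weakly lower semicontinuous.

## C Proofs

### C.1 Proofs for Section 3

*Proof of Lemma 1.* Replace $\mu_k$ by $\mu_k+\varepsilon\nu$. The coefficient of $\varepsilon$ in $KF$ is $\int\Lambda_k\,d\nu$. Taking $\nu$ to be the point mass at $x$ minus $\mu_k$ gives $\Lambda_k(x)\ge c_k$. Since $\Lambda_k$ is continuous with mean $c_k$, equality holds on $S_k$.

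The coefficient of $\varepsilon^2$ is
$$(1-\alpha)\Big[\int\frac{U_\nu}{U_k}d\nu-\frac12\int\frac{U_\nu^2}{U_k^2}d\mu_k\Big]-\alpha\beta|m(\nu)|^2-\frac{\alpha\kappa^2}2\sum_{j\ne k}\int\frac{U_\nu^2}{U_{-j}^2}d\mu_j.\tag{3}$$
Suppose $\nu$ has mass zero and a bounded density with respect to $\mu_k$. Then both signs of $\varepsilon$ are admissible, so (3) is nonnegative. All terms after the first are nonpositive. Hence
$$\iint A_k\,d\nu\,d\nu=2\int\frac{U_\nu}{U_k}\,d\nu\ge0.$$
Every probability measure on $S_k$ is a weak limit of probability measures with bounded density with respect to $\mu_k$. The inequality therefore extends to all real measures on $S_k$ of mass zero. It extends to complex ones because $A_k$ is real and symmetric. ∎

The next two proofs share one inequality. Let $P$ be a continuous, symmetric, pointwise positive kernel, and let $u=\int P(\cdot,y)\,d\mu(y)$. For bounded real $\varphi$,
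$$\iint P(x,y)\frac{\varphi(x)\varphi(y)}{\sqrt{u(x)u(y)}}\,d\mu(x)\,d\mu(y)\le\int\varphi^2d\mu.\tag{4}$$
Indeed, the fraction is at most $\frac12\big(\varphi(x)^2/u(x)+\varphi(y)^2/u(y)\big)$.

*Proof of Lemma 2.* Take $P=e^{\beta x\cdot y}/Z$. By (B3), $\langle\nu,\nu'\rangle=\iint P\,d\nu\,d\nu'$ is an inner product on signed measures, and $\langle\nu,\sigma\rangle$ is the mass of $\nu$.

Put $u=U_\mu/Z$ and $\eta=u^{-1/2}\mu$. By (4), $\|\eta\|\le1$, so $\|\eta-\sigma\|^2\le2-2\int u^{-1/2}d\mu$. With $\chi(s)=2(\log s-1+1/s)$, this gives
$$\mathcal E(\mu)\ge\int\chi(\sqrt u)\,d\mu+\|\eta-\sigma\|^2.$$
Since $\chi(1)=0$ and $\chi'(s)=2(s-1)/s^2$, we have $4\chi(s)\ge(s\mathbf 1_{s\le2}-1)^2$.

Let $\hat\mu$ be the restriction of $\mu$ to $\{u\le4\}$. Applying (4) with $\varphi=\sqrt u\,\mathbf 1_{u\le4}-1$ gives $\|\hat\mu-\eta\|^2\le4\int\chi(\sqrt u)\,d\mu$. Since $(2\sqrt a+\sqrt b)^2\le5(a+b)$, we obtain
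$$\|\hat\mu-\sigma\|^2\le5\,\mathcal E(\mu),\qquad\mu(u>4)\le4\,\mathcal E(\mu).\tag{5}$$
This proves the first assertion.

By (B3), $\|\nu\|^2\ge d\lambda_1|m(\nu)|^2$. Hence $\beta|m(\hat\mu)|^2\le5(1+\beta/2)\mathcal E(\mu)$. Together with $|m(\mu)|^2\le2|m(\hat\mu)|^2+2\mu(u>4)$, this proves the second assertion.

For the third, define $u'$ and $\hat\mu'$ from $\mu'$ in the same way. Put $\nu=\hat\mu'-\sigma$ and $w=U_\nu/Z$. Then $u'\ge\max\{1+w,e^{-2\beta}\}$. Using the first bound when $w\ge-\frac12$ and the second otherwise, we get
$$\log u'\ge w-(1+8\beta)w^2.$$
By Cauchy–Schwarz and (4),
$$\int w^2d\hat\mu=\langle\nu,w\hat\mu\rangle\le2\|\nu\|\Big(\int w^2d\hat\mu\Big)^{1/2},$$
so $\int w^2d\hat\mu\le20\,\mathcal E(\mu')$. By (5),
$$\int w\,d\hat\mu=\langle\nu,\hat\mu-\sigma\rangle-\mu'(u'>4)\ge-\tfrac52\big(\mathcal E(\mu)+\mathcal E(\mu')\big)-4\,\mathcal E(\mu').$$
On $\{u>4\}$ we use $\log u'\ge-2\beta$. Altogether,
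$$\int\log u'\,d\mu\ge-\big(\tfrac52+8\beta\big)\mathcal E(\mu)-\big(\tfrac{53}2+160\beta\big)\mathcal E(\mu').$$
Add the same inequality with $\mu$ and $\mu'$ exchanged. ∎

*Proof of Lemma 3.* Take $P=g$, which is positive definite on $\mathbb R^d$. Let $u=\int g(\cdot,y)\,d\mu(y)$ and $\eta=u^{-1/2}\mu$. By (4), $\iint g\,d\eta\,d\eta\le1$.

Let $s=r/(1-r)$, and let $\xi$ be the Gaussian measure with mean $m=m(\mu)$ and covariance $s\tau I$. Then
$$\int g(x,y)\,d\xi(y)=(1+s)^{-d/2}e^{-(1-r)\beta|x-m|^2/2},\qquad\iint g\,d\xi\,d\xi=(1+2s)^{-d/2}.$$
Jensen's inequality gives the first bound below, and Cauchy–Schwarz gives the second:
$$-\tfrac d2\log(1+s)-\tfrac12(1-r)\beta(1-|m|^2)-\tfrac12\Phi(\mu)\le\log\iint g\,d\eta\,d\xi\le-\tfrac d4\log(1+2s).$$
The claim follows because $(1+2s)/(1+s)^2=1-r^2$. ∎

### C.2 Proof of Theorem 1

Put $\bar\Phi=\frac1K\sum_k\Phi(\mu_k)$ and $N=\kappa\beta+\frac1K\sum_k\int\log U_{-k}\,d\mu_k$. Rearranging (1),
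$$\begin{aligned}F-\beta\delta&=(1-\alpha)\bar\Phi+\alpha N+\alpha\beta t\\&=(1-\alpha)(\bar\Phi+\beta t)+\alpha(N-\kappa\beta t)-\delta\beta t.\end{aligned}\tag{6}$$
For a probability measure $\nu$, Jensen's inequality gives $\log U_\nu(x)\ge\beta x\cdot m(\nu)$. Therefore
$$\bar\Phi+\beta t\ge0,\qquad N\ge\kappa\beta\Big(t+\frac1K\Big|\sum_km_k\Big|^2\Big).\tag{7}$$
For the shells (2), direct substitution gives
$$F-\beta\delta=z(\beta s)-\delta\beta s,\qquad z(b)=\log\mathbb E\,e^{b\omega_1},\tag{8}$$
where $\omega_1$ is one coordinate of a uniform point of $\mathbb S^{d-K}$.

**Collapse.** Suppose $\delta\le0$. All three terms on the last line of (6) are nonnegative, and they vanish at a collapsed simplex. So they vanish at every minimizer.

If $\delta<0$, this forces $t=0$. If $\delta=0$, equality in the first inequality of (7) gives $x\cdot y=x\cdot m_k$ for all $x,y\in S_k$. Taking $y=x$ gives $|m_k|=1$, so again $t=0$. Equality in the second inequality of (7) now gives $\sum_km_k=0$, with $m_k\cdot m_j$ independent of $j\ne k$. Thus the means form a regular simplex, which proves part 3.

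**No collapse.** Suppose $\delta>0$. Since $z(b)=O(b^2)$, expression (8) is negative for small $s>0$. By (6) and (7), $t=0$ implies $F\ge\beta\delta$. So every minimizer has $t>0$.

**Uniformity.** The class-uniform tuple has $F=\log Z$. By Lemma 2 and $\log U_{-k}\ge\kappa\sum_{j\ne k}\log U_j$,
$$F(\boldsymbol\mu)-\log Z\ge\big(1-\alpha(40+181\beta)\big)\frac1K\sum_k\mathcal E(\mu_k).$$
Because $F$ is affine in $\alpha$, the weights at which the class-uniform tuple is optimal form a closed interval $[0,\alpha_u]$. The last display gives the lower bound on $\alpha_u$, and part 3 gives $\alpha_u<\alpha_c$.

For any other $\boldsymbol\mu$, the affine function $\alpha\mapsto F(\boldsymbol\mu)-\log Z$ is positive at $0$ and nonnegative at $\alpha_u$. This proves part 1.

At $\alpha=\alpha_u$, apply (3) to the class-uniform tuple with $\nu=\sqrt d\,x_1\sigma$. This gives $\alpha_u\beta/d\le\lambda_1-\lambda_1^2/2\le\frac12$, which is the upper bound on $\alpha_u$.

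Finally, thinness in part 2 follows from Theorem 2, whose proof below does not use Theorem 1. ∎

### C.3 Proof of Theorem 2

Suppose that some $S_k$ is not thin. We show in three steps that $\boldsymbol\mu$ is class-uniform.

**1. Positivity extends to the whole sphere.** Let $Y_0=1,Y_1,\dots$ be an orthonormal basis of real spherical harmonics, with degrees $l_i$. The kernel $A_k$ is real-analytic on the product of two spheres. By (B2), its coefficients in the basis $Y_i\otimes Y_j$ are $O(\rho^{2(l_i+l_j)})$ for some $\rho\in(0,1)$.

Put $\Theta(x)=(\rho^{l_i}Y_i(x))_i\in\ell^2$ and $\Theta(\nu)=\int\Theta\,d\nu$. Then $A_k(x,y)=\langle\Theta(x),B\Theta(y)\rangle$ for a Hilbert–Schmidt operator $B$.

For nonzero $v\in\ell^2$, the function $\langle v,\Theta(\cdot)\rangle$ is nonzero, and it is real-analytic by (B2). It therefore cannot vanish on $S_k$. So $\Theta(S_k)$ spans a dense subspace of $\ell^2$.

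Now let $\nu$ be any real measure of mass zero on the sphere. Choose finitely supported measures $\nu_i$ on $S_k$ with $\Theta(\nu_i)\to\Theta(\nu)$. Their masses are the zeroth coordinates of $\Theta(\nu_i)$, which tend to zero. After subtracting small multiples of a fixed point mass in $S_k$, we may assume that these masses equal zero. Lemma 1 and the boundedness of $B$ give $\iint A_k\,d\nu\,d\nu\ge0$. As before, this extends to complex measures.

**2. Class $k$ is uniform.** Parametrize a great circle as $x(\theta)=e_1\cos\theta+e_2\sin\theta$. Let $b_p$ be the Fourier coefficients of $1/U_k(x(\theta))$.

For $j,p\ge1$, consider the measures $e^{ij\theta}d\theta/2\pi$ and $e^{i(j+p)\theta}d\theta/2\pi$ on this circle. Both have mass zero. By (B4), their Gram matrix for $A_k$ is
$$\begin{pmatrix}2b_0I_j&b_p(I_j+I_{j+p})\\ \bar b_p(I_j+I_{j+p})&2b_0I_{j+p}\end{pmatrix},$$
where all Bessel functions are evaluated at $\beta$. By Step 1 this matrix is positive semidefinite, so
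$$|b_p|^2\le4b_0^2\,I_{j+p}/I_j.$$
Letting $j\to\infty$ gives $b_p=0$. Thus $U_k$ is constant on every great circle, and hence on the sphere. By (B3), $\mu_k=\sigma$.

**3. All other classes are uniform.** Now $S_k$ is the whole sphere, $m_k=0$, and $U_k,W_k$ are constant. Since $\alpha>0$, Lemma 1 gives $U_{-k}=e^{c-W_{-k}}$ on the sphere, for a constant $c$.

On a great circle, write $w(\theta)=W_{-k}(x(\theta))=\sum_pw_pe^{ip\theta}$. Both $w$ and $U_{-k}(x(\theta))$ are entire in $\theta$, so the identity persists at $\theta=\phi+i\psi$. There $|U_{-k}|\le e^{\beta\cosh\psi}$, and hence
$$\operatorname{Re}w(\phi+i\psi)-c+\beta\cosh\psi\ge0.$$
The Fourier coefficients in $\phi$ of a nonnegative function are bounded by its mean. For $p\ne0$, this says
$$|w_p|\cosh(p\psi)\le w_0-c+\beta\cosh\psi.$$
Letting $\psi\to\infty$ gives $w_p=0$ for $|p|\ge2$.

The even part of $W_{-k}$ is therefore constant. The 1-homogeneous extension of its odd part is linear on every plane through the origin, and hence is linear. So $W_{-k}$ is affine on the sphere.

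By (B3), the measure $\kappa\sum_{j\ne k}\mu_j/U_{-j}$ has no harmonics of degree above one. It is thus absolutely continuous, and so is each of its positive summands. By (B1), no $S_j$ is thin. Steps 1 and 2 now give $\mu_j=\sigma$ for all $j$. ∎

### C.4 Proof of Theorem 3

Let $b=\beta t$ at a minimizer. Define $\rho\in(0,\delta]$ by $d\rho/(1-\rho^2)=\beta t_*$. Put $D=d-K$ and $\theta=(1+\rho)/2$.

Since $2\alpha\le1-\delta$, we have $\theta\le1-\alpha$ and $1+\gamma(\rho)\le\log(2/\alpha)$. Also $\gamma(\rho)\le\rho^2(1+\gamma(\rho))$, because $-(1-x)\log(1-x)\le x$ on $[0,1)$. The hypothesis on $d$ therefore gives
$$D\ge d/2,\qquad K\gamma(\rho)\le d\rho^2/2.\tag{9}$$

**Upper bound on the loss.** The function $e^{z}$ from (8) satisfies the radial Helmholtz equation in $\mathbb R^{D+1}$. Thus
$$z''(x)=1-z'(x)^2-Dz'(x)/x.$$
Since $z$ is convex, $z'(x)/(1-z'(x)^2)\le x/D$. Equivalently, $z'(x(r))\le r$ for $x(r)=Dr/(1-r^2)$.

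Put $b'=x(\rho)$, which lies in $[\beta t_*/2,\beta]$. Integration by parts gives
$$z(b')\le\int_0^\rho r\,dx(r)=\rho b'-\tfrac D2\gamma(\rho).$$
Using the shell with $s=b'/\beta$ in (8), we obtain
$$\min F-\beta\delta\le-(\delta-\rho)b'-\tfrac D2\gamma(\rho).$$

**Lower bound on the loss.** By (6), (7) and Lemma 3, for every $r\in[0,1)$,
$$F-\beta\delta\ge\theta(\bar\Phi+b)-\delta b\ge(\theta r-\delta)b-\tfrac d2\gamma(r).$$
Combining the two bounds with (9) gives
$$(\theta r-\rho)\,b\le(\delta-\rho)(b-b')+\frac d2\log\frac{1-\rho^2}{1-r^2}+\frac{d\rho^2}4.\tag{10}$$

**Proof that $t\le14t_*$.** We may assume $t_*<1$, so that $\rho=\delta$. Take $r=4\rho/(1+3\rho)$. Then
$$\theta r-\rho=\frac{\rho(1-\rho)}{1+3\rho},\qquad\frac{1-\rho^2}{1-r^2}=1+\frac{\rho^2(15+9\rho)}{1+7\rho}\le1+\frac{24\rho^2}{1+7\rho}.$$
Since $(1+\rho)(1+3\rho)\le1+7\rho\le8$, inequality (10) yields
$$\frac t{t_*}\le(1+\rho)(1+3\rho)\Big(\frac{12}{1+7\rho}+\frac14\Big)\le14.$$

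**Proof that $t\ge t_*/14$.** If $b\ge b'$, then $t\ge t_*/2$. Otherwise, take $r=\rho/(4-3\rho)$. Then
$$\rho-\theta r=\frac{7\rho(1-\rho)}{2(4-3\rho)},\qquad\frac{1-\rho^2}{1-r^2}=1-\frac{\rho^2(15-9\rho)}{16-8\rho}\le1-\frac34\rho^2.$$
Now (10) gives $(\rho-\theta r)b\ge d\rho^2/8$. Hence
$$\frac t{t_*}\ge\frac{(1+\rho)(4-3\rho)}{28}\ge\frac1{14}.\qquad∎$$

### C.5 Proof of Theorem 4

Let $n=d-K+1\ge2$. If the theorem fails, there is a sequence of parameters with $\alpha\to0$ and $\alpha^2\beta\to\infty$, each having a minimizer invariant under some $SO(E)$ with $\dim E=n$. Put $a=\alpha\beta$, so that $\sqrt\beta/a\to0$.

All limits are taken along this sequence, and $C$ denotes constants depending only on $d$ and $K$. We write $O_P(1)$ for a tight sequence of random variables and $o_P(1)$ for one that tends to zero in probability.

We begin with two general bounds. Partition $\mathbb R^d$ into a grid of cubes of side $\beta^{-1/2}$, in any orthonormal frame. For a probability measure $\mu$ on the sphere, the function $u=\int g(\cdot,y)\,d\mu(y)$ is at least $e^{-d/2}\mu(Q)$ on each cube $Q$. Summing over cubes gives
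$$-\Phi(\mu)\le H+\frac d2,\qquad\sup_x\int\frac{g(x,y)^{1/2}}{u(y)}\,d\mu(y)\le C,\tag{11}$$
where $H$ is the entropy of the cube containing a sample from $\mu$.

**1. The classes concentrate near a simplex.** Consider the competitor in which class $k$ is the law of $\sqrt{1-|q|^2}\,v_k+q$. Here $v_1,\dots,v_K$ is a regular simplex, and $q$ is uniform in the $n$-dimensional ball of radius $a^{-1/2}$ orthogonal to it.

This competitor has $t\le1/a$ and $N\le2\beta/a$. It also satisfies $\int g(x,y)\,d\mu_k(y)\le C\alpha^{n/2}$ for all $x$. By (6), the minimizer therefore satisfies
$$(1-\alpha)\bar\Phi+\alpha N\le\tfrac n2\log\alpha+C.\tag{12}$$

For the minimizer, define
$$d_k(x)=\max_{i,j\ne k}x\cdot(m_i-m_j),\qquad R=t+\frac1K\Big|\sum_km_k\Big|^2+\frac1K\sum_k\int d_k\,d\mu_k.$$
By Jensen's inequality,
$$\log U_{-k}(x)\ge\log\kappa+\beta\max_{j\ne k}x\cdot m_j\ge\log\kappa+\beta x\cdot m(\mu_{-k})+\kappa\beta\,d_k(x).$$
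Hence $N\ge\kappa\beta R+\log\kappa$. Since $\bar\Phi\le0$, inequality (12) gives
$$\kappa aR\le-\bar\Phi+\tfrac n2\log\alpha+C.\tag{13}$$
By (11), $-\bar\Phi\le C\log\beta$, so $R\to0$. It follows that $|m_k|\to1$, that $\sum_km_k\to0$, and that $m_k\cdot(m_i-m_j)\to0$ for $i,j\ne k$. Thus $m_j\cdot m_k\to-\kappa$ for $j\ne k$.

We now sharpen this estimate. For each $k$, fix $j\ne k$. Let $T_k$ be the span of $m_k$ and the vectors $m_i-m_j$ with $i\notin\{j,k\}$. These $K-1$ vectors have a Gram matrix with an invertible limit.

For each such vector $v$, we have $\int|(x-m_k)\cdot v|\,d\mu_k\le2KR$. For the differences, this follows from the definition of $d_k$. For $v=m_k$, it holds because $|m_k|-x\cdot m_k$ is nonnegative with mean at most $1-|m_k|^2$. Consequently,
$$\int|\mathrm{proj}_{T_k}(x-m_k)|\,d\mu_k\le CR,\qquad\int|\mathrm{proj}_{T_k^\perp}x|^2\,d\mu_k\le CR.\tag{14}$$

Apply (11) and (B5) with a grid that is adapted to $T_k\oplus T_k^\perp$ and has a vertex at $m_k$. We get
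$$-\Phi(\mu_k)\le n\log(1+\sqrt{\beta R})+(K-1)\log(1+\sqrt\beta R)+C\le\tfrac n2\log\tfrac1\alpha+C\log(2+aR).$$
With (13), this forces $aR\le C$. Returning to (12) and using $N\ge0$, we conclude that
$$R\le C/a,\qquad N\le C/\alpha=o(\beta),\qquad\Phi(\mu_k)=\tfrac n2\log\alpha+O(1)\quad\text{for every }k.\tag{15}$$

**2. Class 1 occupies many radii.** Invariance places all means in $E^\perp$, so $T_1=E^\perp$. Let $X=p+q$ and $X'=p'+q'$ be independent samples from $\mu_1$, with $p,p'\in E^\perp$ and $q,q'\in E$. By (14) and (15),
$$\mathbb E|p-m_1|\le C/a,\qquad\mathbb E|q|^2\le C/a.$$

The cube containing $p$ has bounded entropy. By (11) and (15), the cube containing $q$ thus has entropy at least $\frac n2\log\frac1\alpha-C$. Rescale $E$ by $\sqrt a$, so that its cubes have side $\sqrt\alpha$. Let $\tilde q$ be uniform in the cube containing $\sqrt a\,q$.

Then $\tilde q$ has differential entropy at least $-C$ and bounded second moment. Its relative entropy with respect to the standard Gaussian on $E\cong\mathbb R^n$ is therefore bounded. Also $|\tilde q-\sqrt a\,q|\le\sqrt{n\alpha}$. By (B5), after passing to a subsequence, $\sqrt a\,q$ converges in law to an absolutely continuous distribution.

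In particular, $\Pr(q=0)\to0$. Moreover, $\Delta=a(|q|^2-|q'|^2)$ has a symmetric, atomless limit law. So for some $c>0$, eventually
$$\Pr(\Delta\ge c)\ge\tfrac14.\tag{16}$$

**3. The other classes lie in a half-space.** Each $\int\log U_{-k}\,d\mu_k$ is at least $\beta(-\kappa+o(1))$ by Jensen's inequality. Their average is $N-\kappa\beta$. By (15), each of them therefore equals $\beta(-\kappa+o(1))$.

Let $y\in S_j$ with $j\ne1$. We have $\int W_j\,d\mu_j=1$ and $\int W_{-j}\,d\mu_j\le K-1$, so $c_j\le C\beta$. The equation $\Lambda_j(y)=c_j$ then gives $\alpha W_{-j}(y)\le C\beta$. On the other hand, Jensen's inequality gives
$$W_{-j}(y)\ge\kappa\int\frac{e^{\beta x\cdot y}}{U_{-1}(x)}\,d\mu_1(x)\ge\kappa\,e^{\beta(y\cdot m_1+\kappa+o(1))}.$$
Since $\log(\beta/\alpha)=o(\beta)$, eventually $y\cdot m_1\le0$ for all such $y$.

Write $\Lambda_1=(1-\alpha)h+V$, where
$$h=\log U_1+W_1,\qquad V(x)=\alpha(\log U_{-1}+W_{-1})(x)-2a\,m_1\cdot x.$$
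As a function on $\mathbb R^d$, $V$ is convex and $SO(E)$-invariant. The half-space property makes $U_{-1}$ and $W_{-1}$ nonincreasing in the direction $m_1$. Thus
$$V(x+sm_1)\le V(x)-2as|m_1|^2\qquad(s\ge0).\tag{17}$$

**4. Symmetry makes $h$ almost constant.** Suppose $q,q'\ne0$, and fix orthonormal vectors $e_1,e_2\in E$. The circles
$$p+|q|(e_1\cos\theta+e_2\sin\theta),\qquad p'+|q'|(e_1\cos\theta+e_2\sin\theta)$$
lie in $S_1$, and $U_1$ is constant on each. Apply Lemma 1 to linear combinations of the measures $e^{ij\theta}d\theta$ on the two circles, for $j\ge1$. Nonnegativity of the resulting $2\times2$ determinant says
$$\frac{(U_1(X)+U_1(X'))^2}{4\,U_1(X)U_1(X')}\le e^{\beta|p-p'|^2}\,\frac{I_j(\beta|q|^2)\,I_j(\beta|q'|^2)}{I_j(\beta|q||q'|)^2}.$$
With all else fixed, the Bessel quotient tends to $1$ as $j\to\infty$, by (B4). Also $\beta|p-p'|^2=O_P(\beta/a^2)=o_P(1)$. Hence $U_1(X)/U_1(X')\to1$ in probability.

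Let $u=e^{-\beta}U_1$ on the sphere, and let $u_0$ be a median of $u(X)$. There are then sets $\Gamma$ with $\mu_1(\Gamma)\to1$ on which $u/u_0\to1$ uniformly. On the sphere, (11) gives
$$W_1(x)=\int\frac{g(x,y)}{u(y)}\,d\mu_1(y)\le C.$$
For $x\in\Gamma$, we have
$$W_1(x)\ge(1-o(1))(1-\zeta(x)),\qquad\zeta(x)=\frac1{u(x)}\int_{\Gamma^c}g(x,y)\,d\mu_1(y).$$
By Fubini's theorem, $\int\zeta\,d\mu_1=\int_{\Gamma^c}W_1\,d\mu_1\to0$. Since $W_1$ is nonnegative with mean $1$, it follows that $W_1(X)\to1$ in probability.

Thus $h(X)-h(X')=o_P(1)$. Because $\Lambda_1$ is constant on $S_1$, we also have
$$V(X)-V(X')=o_P(1).\tag{18}$$

**5. A point that violates optimality.** On the event $\Delta\ge c$, let $Y=p+q'+sm_1$, where $s>0$ is chosen so that $|Y|=1$. That is,
$$2s\,p\cdot m_1+s^2|m_1|^2=\Delta/a.$$
Since $p\cdot m_1\to1$ in probability and $\Delta=O_P(1)$, we have $as=\Delta/2+o_P(1)$.

Because $|q'|<|q|$, the point $p+q'$ lies in the convex hull of the $SO(E)$-orbit of $X$. Convexity, (17) and (18) give
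$$V(Y)\le V(X)-2as|m_1|^2=V(X')-\Delta+o_P(1).$$

It remains to compare $h(Y)$ with $h(X')$. Put $\epsilon=\sqrt\beta\,|Y-X'|$. Then $\epsilon\le\sqrt\beta(|p-p'|+s)=o_P(1)$. When $\epsilon\le1$, the mean value theorem gives
$$|g(Y,y)-g(X',y)|\le C\epsilon\,g(X',y)^{1/2}\quad\text{for all }y.$$
By (11), $|W_1(Y)-W_1(X')|\le C\epsilon$. Also
$$\frac{u(Y)}{u(X')}\le1+C\epsilon\int\frac{g(X',y)^{1/2}}{u(X')}\,d\mu_1(y).$$
The last integral has expectation at most $C$, by (11) and Fubini's theorem. Hence $h(Y)\le h(X')+o_P(1)$.

On the event $\Delta\ge c$, we therefore have $\Lambda_1(Y)\le c_1-c+o_P(1)$. By (16), eventually some point $Y$ of the sphere has $\Lambda_1(Y)<c_1$. This contradicts Lemma 1. ∎
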